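\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{A Theory of Inherited Covenant Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We repeat the covenant-adjustment game of Gao, Jiang and Lu (2026) with a new
borrower in every deal, each inheriting the previous accounting rule, and ask
how long an error in the rule survives. When corrections are public but past
loan outcomes are not, survival is bad news about the rule. Yet if the
renegotiation cost $\kappa$ is small, the freedom to conceal errors gets them
corrected sooner. With quadratic search costs and a continuous, strictly
positive error density, (1) the expected life of an error is of order
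$\ln(1/\kappa)$ deals, against $1/\kappa$ when all findings are public; and (2)
as $\kappa\to0$, concealment yields higher welfare if the expected reuse of the
rule exceeds a threshold, and lower welfare if it falls short. We also give the
rates for other power-law costs and tails. Weaker forms of (1) and (2) hold when
past outcomes are public.
\end{abstract}

\noindent Key words: covenant accounting; boilerplate; voluntary disclosure;
information acquisition

\section{Introduction}

A credit agreement is seldom drafted from a blank page. Its definitions of
earnings and debt are taken from an earlier deal, and any measurement error in
them is taken along. An adjustment negotiated by one borrower can therefore
benefit many later borrowers, and an error that one borrower finds and keeps
quiet about is handed to the next.

\citet{GJL}, henceforth GJL, study adjustments within a single deal. A manager
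searches privately for errors in the default accounting rule. He corrects those
that trigger the covenant too often (false alarms) and conceals large errors that
trigger it too rarely (undue optimism). He also searches more than is efficient.
If his findings were public, both distortions would vanish and the deal would be
first best. GJL note that the default rule may be the one used in an earlier
contract, but they do not follow a rule from one contract to the next. Doing so
raises three questions. What should a lender infer about a definition that nobody
has changed? How long does an error last? And does concealment prolong it?

We answer these questions by repeating their game with a new manager and a new
lender in each deal. A correction is public and is copied by everyone afterward.
In the baseline model nothing else about past deals is informative. We compare
this market with GJL's benchmark in which findings are public.

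Survival turns out to be bad news. The spread on an uncorrected definition rises
with every deal, and the set of errors worth concealing shrinks toward the worst
one without ever becoming empty. Early corrections mostly remove false alarms, as
in GJL, while late corrections mostly remove undue optimism.

Our main result is that concealment shortens the life of an error when
renegotiation is cheap. Let $\kappa$ be the share of the gains that renegotiation
destroys. Suppose that search costs are quadratic and that the error has a
continuous, strictly positive density. With public findings, an error lasts on
the order of $1/\kappa$ deals in expectation. When managers may conceal, it lasts
on the order of $\ln(1/\kappa)$ deals in every equilibrium, and we find the
constant. Behind this rate is a law that involves none of the model's parameters.
For $1\ll t\ll1/\kappa$, the $t$-th manager to inherit the error finds it with
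probability close to $3/t$, and conceals it two times out of three.

It is not surprising that the first manager searches harder when he may conceal.
He pays a spread that reflects the average error, and he escapes it if he can
document a better one. The difficulty is that this reward erodes. Each silent
deal teaches lenders something about the rule and leaves less for the next
manager to profit from. Moreover, the errors that remain are the ones managers
like. What we show is that the reward erodes slowly. By the time it has fallen to
the size of the renegotiation cost, all but a fraction of order $\kappa$ of the
errors have been corrected.

The same erosion limits waste. For any $\kappa$, expected search costs summed
over all deals are less than what one manager gains from a covenant that never
trips. With quadratic costs and small $\kappa$, this bounded outlay is worth
paying once the rule is reused often enough. The regime that is first best in one
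deal is then worse than the regime with concealment and excessive search.

\subsection{Related literature}

The closest paper is GJL, which builds on \citet{AB} and \citet{Tirole}. Our
first deal is their game, and we take its payoffs from them. Their comparative
statics also concern small $\kappa$.

The idea that a right to withhold information rewards its production is due to
\citet{Kronman}; see also \citet{MP} and \citet{Shavell}. \citet{KLS} study
several experts who acquire concealable evidence for one decision. These analyses
do not follow the reward as successive searchers use it up. Our contribution is
to determine how fast that happens, what it costs in total, and how much is
corrected in the meantime.

Disclosure within a deal follows \citet{Dye} and \citet{JK}. A threshold that
falls over time is familiar from \citet{ADK}. In that paper, as in \citet{GKS}
and \citet{KZ}, one sender chooses when to disclose. \citet{AP} study a sequence
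of short-lived senders who receive free signals and choose which to pass on, and
they ask how selective disclosure is in a steady state. Our senders pay for their
evidence, and its rate of arrival is the main object we solve for.

Finally, there is a debate about whether long-lived contract terms are good ones.
\citet{SW} treat survival as evidence of efficiency, \citet{KK} describe the
learning externalities of standard terms, and \citet{SCG} document harmful terms
that persist. \citet{AyB} generate loopholes through evolutionary learning. In
our model all parties are rational, and flaws are selected by the disclosure
choices of those who find them.

Section \ref{sec:model} describes the model and Section \ref{sec:prelim} derives
the equilibrium conditions. Section \ref{sec:main} studies the life of an error,
Section \ref{sec:welfare} turns to welfare, and Section \ref{sec:outcomes} lets
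lenders observe past outcomes. Section \ref{sec:impl} discusses implications and
Section \ref{sec:concl} concludes. The appendix contains the proofs.

\section{The model}\label{sec:model}

Each deal is as in GJL. A manager borrows $K$ from a competitive lender against a
face value $D$. The state $\theta\in\{G,B\}$ is equally likely to be good or bad.
The project pays $Y$ with probability $\gamma_\theta$, where
$1>\gamma_G>\gamma_B\ge0$. Otherwise it pays $y<Y$ if it has been restructured
and nothing if it has been continued. Continuation gives the manager a private
benefit $X$.

The lender obtains control if and only if an accounting report $r\in\{g,b\}$
equals $b$. If the party in control would take the inefficient action, the two
renegotiate. This destroys a share $\kappa\in(0,1)$ of the gains, and the manager
receives a share $\tau\in[0,1]$ of the rest.

The default rule has an error $x\in[-1,1]$. If $x>0$, it reports $b$ in the good
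state with probability $x$, a false alarm. If $x<0$, it reports $g$ in the bad
state with probability $-x$, which is undue optimism. It is otherwise accurate.
The error has distribution $F$, with a density $f$ that is symmetric about zero
and positive on $(-1,1)$.

We depart from GJL by drawing $x$ once and letting the rule pass through deals
$t=1,2,\ldots$, each with its own manager, lender and project. As long as the
rule is uncorrected, deal $t$ runs as follows.

\begin{itemize}
\item The manager privately chooses effort $p_t$ at cost $c(p_t)$ and learns $x$
with probability $p_t$.
\item If he learns $x$, he may disclose it verifiably. The rule is then replaced
by a perfect one, in this deal and all later deals.
\item The face value is set so that the lender breaks even, given $t$ and given
the disclosure or the silence.
\item The report and the state are realized, any renegotiation takes place, and
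the parties leave.
\end{itemize}

Let $T$ be the deal in which the error is disclosed. We call $T$ the life of the
error.

\subsection{Discussion of model assumptions}

A manager takes part in one deal, so he places no value on later borrowers and
whatever he conceals leaves with him. This fits a definition that circulates
across firms. It does not describe one firm that refinances repeatedly. As in
GJL, the form of the covenant is fixed and the manager does not signal through
other contract terms.

Until Section \ref{sec:outcomes}, later parties do not see earlier reports or
states. This is natural if compliance information is private, or if many loans
are signed before the first is tested.

\section{Preliminary analysis}\label{sec:prelim}

\subsection{Payoffs within a deal}

Write $\bar\gamma=(\gamma_G+\gamma_B)/2$, $L_B=(1-\gamma_B)y-X$ and
$L_G=X-(1-\gamma_G)y$. Two assumptions are maintained throughout.

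\begin{assumption}\label{as:1}
$L_G>L_B>0$ and $y+L_G/2\le K\le\bar\gamma Y$.
\end{assumption}

\begin{assumption}\label{as:2}
The cost $c$ is continuously differentiable and strictly convex, with
$c(0)=c'(0)=0$ and $c'(1)>(1-\gamma_B)y$.
\end{assumption}

The first part of Assumption \ref{as:1} is GJL's and makes continuation efficient
only in the good state. The second part keeps every face value below in $[y,Y]$.
Assumption \ref{as:2} makes effort interior.

Hold the face value fixed and replace a perfect rule by one with error $x$. By
GJL's Tables 1 and 2, the manager gains $u(x)$ and the lender gains $v(x)$, where
\[
u(x)=\begin{cases}-C_2x,&x\le0,\\-C_4x,&x>0,\end{cases}
\qquad
v(x)=\begin{cases}C_1x,&x\le0,\\C_3x,&x>0,\end{cases}
\]
and
\begin{align*}
C_1&=\tfrac12\big[(1-\gamma_B)y-(1-\tau)(1-\kappa)L_B\big],&
C_2&=\tfrac12\big[X+\tau(1-\kappa)L_B\big],\\
C_3&=\tfrac12\big[(1-\gamma_G)y+(1-\tau)(1-\kappa)L_G\big],&
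C_4&=\tfrac12\big[X-\tau(1-\kappa)L_G\big].
\end{align*}
These satisfy $(1-\gamma_G)y/2\le C_3\le C_4\le C_2\le C_1\le(1-\gamma_B)y/2$.
The constant $C_2=u(-1)$ is the manager's gain from a covenant that never trips.
As $\kappa\to0$, both $C_1$ and $C_2$ tend to $\bar C=(X+\tau L_B)/2$.

The expected renegotiation loss is $\ell(x)=-u(x)-v(x)$. It equals
$\kappa L_B|x|/2$ for $x\le0$ and $\kappa L_Gx/2$ for $x>0$. Its mean
$L=E[\ell]$ and its maximum $\bar\ell=\kappa L_G/2$ are proportional to $\kappa$.

\subsection{Equilibrium}

Define the \emph{spread} $s_t$ as $\bar\gamma$ times the amount by which the face
value after silence in deal $t$ exceeds the face value under a perfect rule.
Relative to disclosure, silence gives the manager $u(x)-s_t$. An informed manager
therefore discloses when $u(x)<s_t$. Ties have probability zero and we resolve
them in favor of silence.

Whatever the lender believes, the spread lies in $[-C_3,C_1]$, so the return to
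search is at most $C_1+C_4\le(1-\gamma_B)y$. Hence effort is at most the number
$\bar p<1$ that solves $c'(\bar p)=(1-\gamma_B)y$, and silence is always on the
equilibrium path. An \emph{equilibrium} is a sequence $(p_t,s_t)$ such that, with
$T$ generated by these efforts and this disclosure rule,
\begin{equation}\label{eq:eqm}
c'(p_t)=E\big[(s_t-u)^+\mid T\ge t\big],\qquad s_t=-E[v\mid T>t].
\end{equation}
We put $s_0=-E[v]$. We do not need uniqueness, because our results hold in every
equilibrium. In statements about $\kappa\to0$, the other primitives are fixed and
the equilibrium may be selected arbitrarily for each $\kappa$.

It helps to measure payoffs from the worst error. Let $z=C_2-u(x)\ge0$ and
$d_t=C_2-s_t$, so that manager $t$ conceals when $z\le d_t$. Let
$M_t=\Pr(T>t)$ and $\lambda_t=E[\ell\mid T>t]$. Under the prior, define
\[
H(d)=\Pr(z\le d),\qquad\Gamma(d)=E[(d-z)^+],\qquad
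\Phi(d)=\Gamma(d)+E[\ell\,\ind{z\le d}].
\]

\begin{lemma}\label{lem:rec}
An equilibrium exists. In every equilibrium $p_t>0$,
$C_2\ge d_0>d_1>\cdots>0$, and
\begin{align}
M_t&=(1-p_t)M_{t-1}+p_tH(d_t),\label{eq:M}\\
(1-p_t)M_{t-1}(d_{t-1}-d_t)&=p_t\Phi(d_t),\label{eq:d}\\
c'(p_t)&=\lambda_{t-1}+(d_{t-1}-d_t)+\Gamma(d_t)/M_{t-1}.\label{eq:p}
\end{align}
\end{lemma}

The prior appears in these equations because an error that is concealed today
would have been concealed in every earlier deal, so none of its prior mass has
been removed. In \eqref{eq:p}, the first term is the saving from a correction
within the deal. The other two are the manager's private reward.

\subsection{The public-findings benchmark}

In GJL's first-best benchmark the lender sees whatever the manager finds. Silence
is then uninformative, and every manager chooses the effort $p^\circ$ given by
$c'(p^\circ)=L$. The life $T^\circ$ of an error is geometric and independent of
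$x$, with mean $1/p^\circ$. This regime maximizes the surplus of a deal taken
alone. It can also be read as a perfectly enforced duty to disclose.

\section{Main results}\label{sec:main}

\subsection{What survival reveals}

\begin{proposition}\label{prop:path}
For every $\kappa\in(0,1)$, every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] An informed manager $t$ discloses if and only if
$x>x_t\equiv-s_t/C_2$. We have $0>x_1>x_2>\cdots>-1$ and $x_t\to-1$, so the
spread rises to $C_2$. Every error $x>-1$ is corrected with probability one.
\item[(b)] The distribution of $x$ given $T>t$ falls with $t$ in the
likelihood-ratio order. It converges in total variation to a distribution with a
positive density on $(-1,1)$. Under this limit, the rule misses a bad state with
probability at least $C_2/C_1$.
\item[(c)] The share of false alarms among corrections, $\Pr(x>0\mid T=t)$, is
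strictly decreasing in $t$. It exceeds $1/2$ at $t=1$ and is below $1/2$ for all
large $t$.
\end{enumerate}
\end{proposition}

Concealment cannot end at any finite date. If manager $t$ concealed nothing, his
silence would carry no news and the spread would not move. But the old spread
made some errors worth concealing.

Since $C_2/C_1=1-\kappa L_B/(2C_1)$, a long-lived covenant almost never trips
when $\kappa$ is small. Even so, lenders never become certain of the worst. Such
certainty would justify the spread $C_1$, which is more than any manager would
pay to keep an error.

\subsection{The life of an error}

The speed of correction depends on how common the most severe errors are and on
how effort responds to small rewards.

\begin{assumption}\label{as:3}
There are positive constants $a,\alpha,k,\varepsilon$ such that
$F(-1+e)\sim ae^\alpha$ as $e\downarrow0$ and $c'(p)\sim kp^{1/\varepsilon}$ as
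$p\downarrow0$.
\end{assumption}

Here $\sim$ means that the ratio tends to one, and $\varepsilon$ is the
elasticity of effort. The \emph{leading case} has $c(p)=kp^2/2$ and $f$
continuous and positive on $[-1,1]$. Then $\alpha=\varepsilon=1$ and $a=f(-1)$.
It includes the uniform distribution used by GJL.

\begin{proposition}\label{prop:age}
Let Assumption \ref{as:3} hold. If $t\to\infty$ and
$\kappa t^{1/\varepsilon}\to0$, then
\[
t\,p_t\to\frac{2\alpha+1}{\varepsilon},\qquad
\Pr(x\le x_t\mid T\ge t)\to\frac{\alpha+1}{2\alpha+1},\qquad
t\Pr(T=t\mid T\ge t)\to\frac{\alpha}{\varepsilon}.
\]
In the leading case the three limits are $3$, $2/3$ and $1$.
\end{proposition}

The middle expression is the probability that a manager who finds the error
conceals it. To see where the leading-case numbers come from, call this
probability $\sigma$. The mass of surviving errors shrinks at the proportional
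rate $p(1-\sigma)$. The concealed interval shrinks at the proportional rate
$p\sigma/2$, because the average concealed error lies halfway along it. For
$\sigma$ to be stable these rates must agree, which gives $\sigma=2/3$. Effort is
proportional to the width of the interval, so it decays at the proportional rate
$p/3$, and $p_t\approx3/t$ follows.

The next proposition is our main result.

\begin{proposition}\label{prop:life}
Let Assumption \ref{as:3} hold and let $\kappa\to0$. With public findings,
$E[T^\circ]\sim(k/L)^\varepsilon$, which is of order $\kappa^{-\varepsilon}$.
When managers may conceal:
\begin{enumerate}
\item[(a)] if $\alpha>\varepsilon$, then $E[T]$ stays bounded;
\item[(b)] if $\alpha=\varepsilon$, then $E[T]\sim\Theta\ln(1/\kappa)$, where
$\displaystyle\Theta=\frac{a\,(2\alpha+1)^{2+\varepsilon}k^\varepsilon}
{(\alpha+1)\bar C^\alpha}$;
\item[(c)] if $\alpha<\varepsilon$, then $E[T]$ is of exact order
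$\kappa^{\alpha-\varepsilon}$.
\end{enumerate}
In all three cases $E[T]/E[T^\circ]\to0$, and $E[T\mid x]/E[T^\circ]\to0$ for
each fixed $x>-1$. In the leading case,
\[
E[T]\sim\frac{27\,k\,f(-1)}{X+\tau L_B}\,\ln\frac1\kappa,
\qquad\text{whereas}\qquad E[T^\circ]=\frac kL .
\]
\end{proposition}

Thus even an error that the first manager would conceal is corrected sooner when
concealment is allowed, provided $\kappa$ is small enough. Managers who search in
the hope of finding a false alarm make silence informative. This raises the
spread until the error in question becomes worth disclosing.

In the leading case a correction rate of $1/t$ leaves a surviving fraction of
order $1/t$. Summing this over roughly $1/\kappa$ deals produces the logarithm.
The errors left at that point last on the order of $1/\kappa$ further deals, but
their probability is only of order $\kappa$.

\section{Search costs and welfare}\label{sec:welfare}

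Faster correction is paid for with search. Its total cost has a bound that does
not depend on the search technology.

\begin{proposition}\label{prop:cost}
For every $\kappa\in(0,1)$ and in every equilibrium,
\[
0<E[(s_0-u)^+]\le E\Big[\sum_{t\le T}p_tc'(p_t)\Big]=E[s_T-u(x)]<C_2 .
\]
Hence expected search costs over all deals are less than $C_2$. If
$c(p)=kp^2/2$, they lie between $E[(s_0-u)^+]/2$ and $C_2/2$, whatever $k$ is.
\end{proposition}

All managers compete for one prize, the gain $s_T-u(x)$ of the manager who
finally discloses. Raising $k$ drives the cost of search in any one deal to zero,
but it does not drive the total to zero.

To compare regimes, suppose that after each deal the rule falls out of use with
probability $1-\delta$, independently of everything else. No manager's choice is
affected. The rule is used in $N=1/(1-\delta)\in[1,\infty]$ deals on average, so
$NL$ is the expected cost of never correcting it. Relative to a perfect rule, the
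expected loss of surplus is
\[
\Lambda=\sum_{t\ge1}\delta^{t-1}\big[M_{t-1}c(p_t)+M_t\lambda_t\big].
\]
Let $\Lambda^\circ$ be the same loss with public findings. For $N=1$ we are in
GJL's model, and $\Lambda>\Lambda^\circ$.

\begin{proposition}\label{prop:welfare}
Let $c(p)=kp^2/2$ and let Assumption \ref{as:3} hold. There is a constant
$A\in(0,\bar C/2)$ such that, whenever $\kappa\to0$ and
$NL\to\omega\in(0,\infty]$,
\[
\Lambda\to A,\qquad\Lambda^\circ\to\Big(\frac1\omega+\frac1k\Big)^{-1}.
\]
In this limit concealment gives strictly higher welfare if $\omega>\omega^*$ and
strictly lower welfare if $\omega<\omega^*$, where
\[
\omega^*=\frac{Ak}{k-A}<\frac{X+\tau L_B}{3}.
\]
If $\omega=\infty$, the limit of $\Lambda/\Lambda^\circ$ is less than $1/4$.
\end{proposition}

The constant $A$ is the total search cost in the game with $\kappa=0$. With
public findings and a long-lived rule, cheaper renegotiation does little for
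welfare. It lowers the loss per deal, but it lowers effort in the same
proportion, so the error is paid for in more deals. With concealment, total
renegotiation losses vanish and only $A$ remains.

Neither regime is efficient. A planner who made findings public and imposed the
effort $\sqrt{2L/k}$ would lose at most $\sqrt{2kL}$. The proposition compares
the two disclosure regimes when effort cannot be imposed.

\section{Publicly observed outcomes}\label{sec:outcomes}

Lenders may learn about a definition by watching it perform, and this also erodes
the reward to search. Suppose now that the state and the report of each deal,
which are independent across deals given $x$, become public before the next deal.
Effort and spreads are functions of this record, and \eqref{eq:eqm} holds
conditional on it. A correction still requires a manager to find and disclose the
error. We give the benchmark the same record.

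\begin{proposition}\label{prop:outcomes}
Let outcomes be public, $c(p)=kp^2/2$ and $f\le\bar f<\infty$. An equilibrium
exists, and the following holds in every equilibrium.
\begin{enumerate}
\item[(a)] For every $\kappa\in(0,1)$, expected search costs over all deals are
at most $C_1/2$, and
\[
\Pr(T\ge t)\le16\left(\frac{kC_1\bar f^{\,2}}{C_4^2\ln(t+1)}\right)^{1/3},
\qquad\text{whereas}\qquad
\Pr(T^\circ>t)\ge\Big(1-\frac{\kappa L_G}{2k}\Big)^t .
\]
\item[(b)] There is a finite $\bar\omega$ such that, if $\kappa\to0$ and
$NL\to\omega\in(\bar\omega,\infty)$, then eventually $\Lambda<\Lambda^\circ$.
\end{enumerate}
\end{proposition}

So the median life of an error stays bounded as $\kappa\to0$ when managers may
conceal, and grows at least like $1/\kappa$ when they may not. This is weaker
than Proposition \ref{prop:life}. We have not determined the rate of $E[T]$ when
outcomes are public.

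\section{Relation to the empirical literature and implications}\label{sec:impl}

First, GJL predict that corrections mostly remove false alarms, and they link
this to the add-backs documented by \citet{DVW}. By Proposition
\ref{prop:path}(c), in the baseline model this is a property of young
definitions. The direction of a correction should depend on how often the
definition has been used, and corrections to old definitions should mostly favor
lenders.

Second, holding the borrower fixed, the spread on an unadjusted definition should
rise with the number of earlier deals that left it unchanged. The model thus
gives a reason, alongside the drafting frictions emphasized by \citet{SCG}, why
long use need not indicate quality.

Third, frequent concealment is not evidence that errors are corrected too slowly.
Under the conditions of Proposition \ref{prop:age}, more than half of the
managers who find an error hide it, and yet errors are removed faster than under
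a duty to disclose. When renegotiation is cheap and search costs are quadratic,
Proposition \ref{prop:welfare} favors such a duty for definitions that are rarely
reused and disfavors it for those that are widely copied.

\section{Conclusion}\label{sec:concl}

Once an accounting rule is inherited, search that is excessive for one deal also
serves later ones. We have shown that its total cost is bounded and that, under
power-law conditions on costs and errors, it sharply shortens the life of an
error when renegotiation is cheap. Our comparisons of the two regimes are for
small $\kappa$, and we make no claim about their ranking for large $\kappa$. That
case remains open, as does the case of managers who return to the market and
remember what they found.

\appendix
\section{Proofs}

Let $\psi$ be the inverse of $c'$, let $Q_t=\prod_{j\le t}(1-p_j)$, and let
$\mu=\int_0^1xf(x)\,dx<1/2$. We also use the game with $\kappa=0$. The proofs of
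Lemma \ref{lem:rec} and of Propositions \ref{prop:path}(a) and \ref{prop:cost}
cover that game.

\subsection{Proof of Lemma \ref{lem:rec}}

\subsubsection*{Step 1: Existence}

Let the belief $\pi$ at the start of a deal have a density. The map
\[
(p,s)\mapsto\left(\psi\big(E_\pi[(s-u)^+]\big),\
-\frac{E_\pi[v\,(1-p\ind{u<s})]}{E_\pi[1-p\ind{u<s}]}\right)
\]
sends $[0,\bar p]\times[-C_3,C_1]$ into itself. It is continuous, because $u$ has
no atoms and the denominator is at least $1-\bar p$. By Brouwer's theorem it has
a fixed point, which solves \eqref{eq:eqm}. The belief after silence again has a
density, so the construction can be repeated.

\subsubsection*{Step 2: The recursion}

By symmetry $s_0=(C_1-C_3)\mu$, and $0\le C_1-C_3\le(L_G+L_B)/2<X$. Since
$C_2\ge X/2$,
\begin{equation}\label{eq:d0}
0<X(\tfrac12-\mu)\le d_0\le C_2 .
\end{equation}
Because $z-\ell=C_2+v$, we have $d_t=E[z-\ell\mid T>t]$ for all $t\ge0$.

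Suppose that $d_0>\cdots>d_{t-1}>0$. Then $z\le d_{t-1}$ implies $T\ge t$. Given
$x$ and $T\ge t$, deal $t$ is silent with probability
$1-p_t+p_t\ind{z\le d_t}$. The break-even condition is therefore
\[
(1-p_t)M_{t-1}(d_{t-1}-d_t)=p_tE\big[(d_t-z+\ell)\ind{z\le d_t,\ T\ge t}\big].
\]
The right side is nonnegative, so $d_t\le d_{t-1}$. The condition $T\ge t$ can
then be dropped, which gives \eqref{eq:d}. The same observation gives
\eqref{eq:M} and $H(d_t)\le M_{t-1}$. If $d_t\le0$, then $\Phi(d_t)=0$ and
\eqref{eq:d} gives $d_t=d_{t-1}>0$, a contradiction. So $d_t>0$.

Next, $(s_t-u)^+=z-d_t+(d_t-z)^+$ and $E[z\mid T\ge t]=d_{t-1}+\lambda_{t-1}$.
This gives \eqref{eq:p}. Since $\Gamma(d_t)>0$, we get $p_t>0$, and then
$d_t<d_{t-1}$ by \eqref{eq:d}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:path}}

\subsubsection*{Step 1: Three estimates}

As $\Phi(d_t)\le(d_t+\bar\ell)H(d_t)\le(d_t+\bar\ell)M_{t-1}$, equation
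\eqref{eq:d} implies
\begin{equation}\label{eq:slow}
d_t+\bar\ell\ge(1-p_t)(d_{t-1}+\bar\ell).
\end{equation}
Write $x^-=\max\{-x,0\}$. Since $-v\le C_1x^-$ and $\ell\ge\kappa L_Bx^-/2$,
\begin{equation}\label{eq:floor}
E[x^-\mid T>t]\ge\frac{s_t}{C_1},\qquad
c'(p_{t+1})\ge\lambda_t\ge\frac{\kappa L_Bs_t}{2C_1}.
\end{equation}
Finally, fix $\zeta>0$. If $d_t>\zeta$, then \eqref{eq:p} gives
$c'(p_t)\ge\Gamma(\zeta)$, and \eqref{eq:d} gives
$d_{t-1}-d_t\ge\psi(\Gamma(\zeta))\Gamma(\zeta)$. Because
$z\le(1-\gamma_B)y(1+x)/2$, the number $\Gamma(\zeta)$ has a positive lower bound
that is independent of $\kappa$. Hence
\begin{equation}\label{eq:entry}
i(\zeta)\equiv\min\{t:d_t\le\zeta\}
\ \text{ is bounded, uniformly over $\kappa$ and over equilibria.}
\end{equation}

\subsubsection*{Step 2: Part (a)}

Lemma \ref{lem:rec} gives $0<s_1<s_2<\cdots<C_2$, and \eqref{eq:entry} gives
$s_t\to C_2$. This proves the claims about $x_t$. If $\kappa>0$, effort is
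bounded away from zero by \eqref{eq:floor}, so $Q_t\to0$. If $\kappa=0$, then
\eqref{eq:slow} gives $Q_t\le d_t/d_0\to0$. Now
\begin{equation}\label{eq:surv}
\Pr(T>t\mid x)=Q_tW_t(x),\qquad W_t(x)=\prod_{j\le t:\ x\le x_j}(1-p_j)^{-1}.
\end{equation}
The function $W_t(x)$ is nonincreasing in $x$ and nondecreasing in $t$. For
$x>-1$ only finitely many factors ever appear, so it has a finite limit $W(x)$.
Thus $\Pr(T>t\mid x)\to0$.

\subsubsection*{Step 3: Parts (b) and (c)}

The posterior density is $fW_t/Z_t$, where $Z_t=\int fW_t$ is nondecreasing in
$t$. The ratio $W_t/W_{t-1}$ is nonincreasing in $x$, which is the
likelihood-ratio claim.

Suppose that $Z_t\to\infty$. For each $x'>-1$ we would have
$\Pr(x>x'\mid T>t)\le W(x')/Z_t\to0$. The spread would then tend to
$-v(-1)=C_1$, which exceeds $C_2$ when $\kappa>0$. This contradicts (a). So $Z_t$
has a finite limit $Z$, and by monotone convergence the posterior density
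converges in $L^1$ to $fW/Z$. The last claim of (b) follows from
\eqref{eq:floor}.

Since $W_{t-1}=1$ on $x>0$,
\[
\Pr(x>0\mid T=t)=\Big(2\int_{x_t}^1fW_{t-1}\Big)^{-1},
\]
which is strictly decreasing in $t$. Its average under the positive weights
$\Pr(T=t)$ is $\Pr(x>0)=1/2$. It must therefore start above $1/2$ and eventually
stay below $1/2$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:age}}

Put $\beta=2\alpha+1$, $h=a/\bar C^\alpha$ and $\bar R=h\beta/(\alpha+1)$. A
\emph{scaling sequence} is a sequence of values of $\kappa$, equilibria and dates
$t$ along which $d_{t-1}\to0$ and $\kappa/d_{t-1}\to0$.

Suppose that some quantity tends to the same limit along every scaling sequence.
Then for each $\eta>0$ there are $\zeta>0$ and $J<\infty$ such that, in every
equilibrium, the quantity is within $\eta$ of its limit whenever
\begin{equation}\label{eq:window}
J\kappa\le d_{t-1}\le\zeta .
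\end{equation}
Otherwise the violations would form a scaling sequence. We call \eqref{eq:window}
a \emph{window}. We always take $\zeta<X(\frac12-\mu)$, so that $i=i(\zeta)\ge1$
by \eqref{eq:d0}. By \eqref{eq:slow}, for small $\kappa$,
\begin{equation}\label{eq:di}
(1-\bar p)\zeta/2\le d_i\le\zeta .
\end{equation}

\begin{lemma}\label{lem:scale}
Let Assumption \ref{as:3} hold. Along every scaling sequence, with $d=d_{t-1}$,
\[
d_t\sim d,\quad H(d_t)\sim hd^\alpha,\quad M_{t-1}\sim\bar Rd^\alpha,\quad
p_t\sim\Big(\frac d{\beta k}\Big)^\varepsilon,\quad
d_{t-1}-d_t\sim\frac{p_td}\beta .
\]
\end{lemma}

Steps 1--3 prove the lemma, and Step 4 proves the proposition.

\subsubsection*{Step 1: Effort and threshold movements are small}

We have $c'(p_t)\le E[z\mid T\ge t]\le d+\bar\ell\to0$, so $p_t\to0$. Then
$d_t\sim d$ by \eqref{eq:slow}. For $0\le e\le C_2$ we have
$H(e)=F(-1+e/C_2)$ and $\Gamma(e)=\int_0^eH$. Also $C_2\to\bar C$ and
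$0\le\Phi-\Gamma\le\bar\ell H$. Hence
\begin{equation}\label{eq:tails}
H(d_t)\sim hd^\alpha,\qquad
\Phi(d_t)\sim\Gamma(d_t)\sim\frac{hd^{\alpha+1}}{\alpha+1}.
\end{equation}

\subsubsection*{Step 2: The surviving mass}

Let $R_j=M_j/d_j^\alpha$. Equations \eqref{eq:M} and \eqref{eq:d} give the exact
identity
\[
R_j=(1-p_j)R_{j-1}+p_j\xi_j,\qquad
\xi_j=\frac{H(d_j)}{d_j^\alpha}
+\Phi(d_j)\,\frac{d_j^{-\alpha}-d_{j-1}^{-\alpha}}{d_{j-1}-d_j}.
\]
By Step 1 and the mean value theorem, $\xi_t\to h+h\alpha/(\alpha+1)=\bar R$ along
every scaling sequence. Fix $\eta>0$ and a window in which
$|\xi_t-\bar R|\le\eta$.

Far enough along a given scaling sequence, $t-1>i$ by \eqref{eq:di}, and every
date $j$ with $i<j\le t-1$ lies in the window. Iterating the identity and using
\eqref{eq:slow},
\[
|R_{t-1}-\bar R|\le\eta+|R_i-\bar R|\prod_{j=i+1}^{t-1}(1-p_j)
\le\eta+(d_i^{-\alpha}+\bar R)\,\frac{d+\bar\ell}{d_i+\bar\ell}.
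\]
The last term tends to zero by \eqref{eq:di}. As $\eta$ is arbitrary,
$M_{t-1}\sim\bar Rd^\alpha$.

\subsubsection*{Step 3: Effort}

By \eqref{eq:tails} and Step 2, both $\Phi(d_t)/M_{t-1}$ and
$\Gamma(d_t)/M_{t-1}$ are asymptotic to $d/\beta$. So \eqref{eq:d} gives
$d_{t-1}-d_t\sim p_td/\beta$. The first two terms of \eqref{eq:p} are $o(d)$, so
$c'(p_t)\sim d/\beta$. Assumption \ref{as:3} now gives the formula for $p_t$,
and the lemma is proved.

\subsubsection*{Step 4: From thresholds to dates}

By the lemma, along every scaling sequence,
\[
d_t^{-\varepsilon}-d_{t-1}^{-\varepsilon}\to
\rho\equiv\frac{\varepsilon}{\beta(\beta k)^\varepsilon}.
\]
Fix $\eta\in(0,1)$ and a window in which this increment lies between
$(1-\eta)\rho$ and $(1+\eta)\rho$. Let $t\to\infty$ with
$\kappa t^{1/\varepsilon}\to0$. By \eqref{eq:entry} and \eqref{eq:di}, both $i$
and $d_i^{-\varepsilon}$ are bounded. So eventually
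$d_i^{-\varepsilon}+(1+\eta)\rho t<(J\kappa)^{-\varepsilon}$.

By induction on $j$, every date $j$ with $i<j\le t$ then lies in the window and
satisfies
\[
(1-\eta)\rho(j-i)\le d_j^{-\varepsilon}-d_i^{-\varepsilon}\le(1+\eta)\rho(j-i).
\]
As $\eta$ is arbitrary, $d_{t-1}^{-\varepsilon}\sim\rho t$. In particular we are
on a scaling sequence. Lemma \ref{lem:scale} gives
$p_t\sim\beta/(\varepsilon t)$ and
\[
\Pr(x\le x_t\mid T\ge t)=H(d_t)/M_{t-1}\to h/\bar R=(\alpha+1)/\beta .
\]
The third limit follows from
$\Pr(T=t\mid T\ge t)=p_t\big(1-H(d_t)/M_{t-1}\big)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:life}}

The claim about $T^\circ$ follows from $E[T^\circ]=1/\psi(L)$. For $T$, we split
the sum $E[T]=\sum_{t\ge1}M_{t-1}$ at the two ends of a window.

\subsubsection*{Step 1: Before and inside the window}

Define $\Theta$ by the formula in part (b) for all $\alpha$ and $\varepsilon$, so
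that $\Theta=\bar R\beta(\beta k)^\varepsilon$. By Lemma \ref{lem:scale}, along
every scaling sequence,
\[
M_{t-1}\sim\Theta\int_{d_t}^{d_{t-1}}e^{\alpha-\varepsilon-1}\,de .
\]
Fix $\eta\in(0,1)$. Choose a window in which the ratio of these two sides is
within $\eta$ of one, $d_t\ge d_{t-1}/2$, and $M_{t-1}\le2\bar Rd_{t-1}^\alpha$.
Constants below may depend on the window but not on $\kappa$ or the equilibrium.

Let $n$ be the first date with $d_n<J\kappa$. For small $\kappa$ we have $n>i$,
and the dates $i<t\le n$ lie in the window. Thus $J\kappa/2\le d_n<J\kappa$ and
\begin{equation}\label{eq:Mn}
M_n\le M_{n-1}\le2\bar R(2J\kappa)^\alpha .
\end{equation}
The dates $t\le i$ contribute $O(1)$ to $E[T]$, by \eqref{eq:entry}. The dates
$i<t\le n$ contribute between $1-\eta$ and $1+\eta$ times
\begin{equation}\label{eq:int}
\Theta\int_{d_n}^{d_i}e^{\alpha-\varepsilon-1}\,de .
\end{equation}

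\subsubsection*{Step 2: After the window}

Let $t>n$ and let $\kappa$ be small. Every concealed error satisfies $x\le-1/2$,
so $\Phi(d_t)\ge\kappa L_BH(d_t)/4$. By \eqref{eq:d},
\[
\sum_{t>n}p_tH(d_t)\le\frac{4M_n}{\kappa L_B}\sum_{t>n}(d_{t-1}-d_t)
\le\frac{4JM_n}{L_B}.
\]
Equation \eqref{eq:M} says that $p_tM_{t-1}=M_{t-1}-M_t+p_tH(d_t)$. Hence
\[
\sum_{t>n}p_tM_{t-1}\le(1+4J/L_B)M_n .
\]
Also $s_{t-1}\ge C_2-J\kappa\ge C_1/2$, so \eqref{eq:floor} gives
$p_t\ge\psi(\kappa L_B/4)$, which is of order $\kappa^\varepsilon$. Together with
\eqref{eq:Mn}, this yields $\sum_{t>n}M_{t-1}=O(\kappa^{\alpha-\varepsilon})$.

\subsubsection*{Step 3: The three cases}

In \eqref{eq:int}, $d_n$ is of exact order $\kappa$ and $d_i$ satisfies
\eqref{eq:di}. If $\alpha>\varepsilon$, all three contributions are bounded. If
$\alpha<\varepsilon$, then \eqref{eq:int} is of exact order
$\kappa^{\alpha-\varepsilon}$ and the other contributions are of no larger order.
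If $\alpha=\varepsilon$, then \eqref{eq:int} equals $\Theta\ln(1/\kappa)+O(1)$
and the other contributions are bounded. Letting $\eta\to0$ proves (b).

Finally, $\Pr(T>t\mid x)$ is nonincreasing in $x$ by \eqref{eq:surv}. So
$M_t\ge F(x)\Pr(T>t\mid x)$, and $E[T\mid x]\le E[T]/F(x)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:cost}}

By \eqref{eq:eqm},
\begin{equation}\label{eq:prize}
M_{t-1}p_tc'(p_t)=p_tE\big[(s_t-u)^+\ind{T\ge t}\big]=E\big[(s_t-u)\ind{T=t}\big].
\end{equation}
Summing over $t$ gives the equality in the proposition, since $T$ is finite with
probability one. At disclosure, $(s_0-u)^+\le s_T-u<C_2-u$. The bounds follow
because $E[u]=(C_2-C_4)\mu\ge0$, and because $s_0\ge0>u(x)$ for $x>0$. Convexity
gives $c(p)\le pc'(p)$, and for the quadratic cost $c(p)=pc'(p)/2$.
\hfill$\square$

\subsection{Proof of Proposition \ref{prop:welfare}}

\subsubsection*{Step 1: The game with $\kappa=0$}

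Let $\kappa=0$, so that $\Phi=\Gamma$ and $\lambda_{t-1}=0$. Given
$(M_{t-1},d_{t-1})$, put $I(d)=d_{t-1}-d+\Gamma(d)/M_{t-1}$. Equations
\eqref{eq:d} and \eqref{eq:p} become $d_{t-1}-d_t=p_tI(d_t)$ and $kp_t=I(d_t)$.
So $d_t$ is a zero of
\[
k(d_{t-1}-d)-I(d)^2,\qquad 0\le d\le d_{t-1}.
\]
This function is concave, because $I$ is positive and convex. It is negative at
$d_{t-1}$. At zero it equals $d_{t-1}(k-d_{t-1})$, which is positive because
$k>(1-\gamma_B)y\ge2\bar C$. It therefore has exactly one zero, and the
equilibrium is unique.

Let $A=\sum_tM_{t-1}c(p_t)$ in this equilibrium. Proposition \ref{prop:cost}
gives $0<A<\bar C/2<k/4$.

\subsubsection*{Step 2: The loss with concealment}

Let $\kappa\to0$. The functions $H$, $\Gamma$ and $\Phi$ are jointly continuous
in $(\kappa,d)$, and $\lambda_t\le\bar\ell\to0$. If $(M_{t-1},d_{t-1})$ converges
to its value at $\kappa=0$, then every limit point of $(p_t,d_t)$ solves the
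system in Step 1. By induction, $(p_t,d_t,M_t)$ converges to its value at
$\kappa=0$ for each $t$.

By \eqref{eq:prize} and $s_t-u\le2C_2$, expected search costs after any date $n$
are at most $C_2M_n$. The limit of this bound as $\kappa\to0$ tends to zero as
$n\to\infty$, by Proposition \ref{prop:path}(a). Also $\delta\to1$, because
$L\to0$ and $NL\to\omega>0$. Hence the search term of $\Lambda$ tends to $A$. The
renegotiation term is at most $\bar\ell\,E[T]$, which tends to zero by
Proposition \ref{prop:life} with $\varepsilon=1$.

\subsubsection*{Step 3: The comparison}

With $p^\circ=L/k$,
\[
\Lambda^\circ=\frac{c(p^\circ)+(1-p^\circ)L}{1-\delta(1-p^\circ)}
=\frac{1-L/(2k)}{1/(NL)+\delta/k}\to\Big(\frac1\omega+\frac1k\Big)^{-1}.
\]
The limit is strictly increasing in $\omega$ and equals $A$ at $\omega^*$. Since
$A<k/4$, we have $\omega^*<4A/3<2\bar C/3$. For $\omega=\infty$, the ratio of the
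two limits is $A/k<1/4$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:outcomes}}

Step 1 of the proof of Lemma \ref{lem:rec} applies after every record and gives
existence. Generate a state and a report under the flawed rule for every deal,
whether or not the rule is still in use. Let $o_t$ list these outcomes for the
first $t-1$ deals. On the event $T\ge t$, the public record is $o_t$. Write
$I_t=kp_t=E[(s_t-u)^+\mid o_t,T\ge t]$.

\subsubsection*{Step 1: Total search is bounded}

Apply \eqref{eq:prize} conditional on the record. Since $s_t\le C_1$,
$u\le C_1$ and $E[u]\ge0$,
\begin{equation}\label{eq:budget}
\frac1k\sum_tE\big[I_t^2\ind{T\ge t}\big]
=E\big[(s_T-u)\ind{T<\infty}\big]\le E[C_1-u]\le C_1 .
\end{equation}
Expected search costs are half of the left side.

\subsubsection*{Step 2: The record cannot locate $x$ too precisely}

Let $\hat x$ be any function of $o_t$. For $e>0$,
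\[
\Pr(|x-\hat x|\le e)=\sum_o\int_{|x-\hat x(o)|\le e}\Pr(o\mid x)f(x)\,dx
\le2e\bar f\sum_o\sup_x\Pr(o\mid x).
\]
The last sum is the one introduced by \citet{Sht}. To bound it, condition on the
states, whose law does not depend on $x$. For $x\ge0$ the only random reports are
Bernoulli trials in the good states, and for $x\le0$ they are Bernoulli trials in
the bad states. For $n<t$ Bernoulli trials the corresponding sum is one if $n=0$.
Otherwise, by Stirling's bounds, it is
\[
\sum_{j=0}^n\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}
\le2+\sum_{j=1}^{n-1}\sqrt{\frac n{2\pi j(n-j)}}
\le2+\sqrt{\frac{\pi n}2}\le4\sqrt t .
\]
Adding the two signs of $x$ gives $\Pr(|x-\hat x|\le e)\le16\bar fe\sqrt t$.
Therefore, with $M=\Pr(T\ge t)$,
\begin{equation}\label{eq:risk}
E\big[|x-\hat x|\ind{T\ge t}\big]\ge\int_0^\infty(M-16\bar fe\sqrt t)^+\,de
=\frac{M^2}{32\bar f\sqrt t}.
\end{equation}

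\subsubsection*{Step 3: The survival bound}

Let $\hat u=E[u\mid o_t,T\ge t]$ and define $\hat x$ by $u(\hat x)=\hat u$. The
spread is the mean of $u+\ell$ given silence, and the probability of silence is
nondecreasing in $u$. Hence $s_t\ge\hat u$, and
\[
I_t\ge\tfrac12E\big[|u-\hat u|\ \big|\ o_t,T\ge t\big]
\ge\tfrac12C_4\,E\big[|x-\hat x|\ \big|\ o_t,T\ge t\big].
\]
By \eqref{eq:risk} and the Cauchy--Schwarz inequality,
\[
E\big[I_t^2\ind{T\ge t}\big]\ge\frac{C_4^2\Pr(T\ge t)^3}{4096\,\bar f^{\,2}\,t}.
\]
Sum this over the dates $j\le t$. Since $\Pr(T\ge j)\ge\Pr(T\ge t)$ and
$\sum_{j\le t}1/j\ge\ln(t+1)$, inequality \eqref{eq:budget} gives the bound on
$\Pr(T\ge t)$.

\subsubsection*{Step 4: The benchmark and welfare}

With public findings, survival says nothing about $x$ beyond the record. Effort
is thus $p_t^\circ=E[\ell\mid o_t]/k\le\bar\ell/k$, which completes (a).

Conditional on the record and on $T^\circ\ge t$, the loss in deal $t$ is
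$kp_t^\circ(1-p_t^\circ/2)$. So $\Lambda^\circ=kE[\delta^{T^\circ-1}]+O(\kappa)$.
The function $m(x)=\ell(x)/L$ is bounded, is positive for $x\ne0$, and does not
depend on $\kappa$. The long-run frequency of the report $b$ is $(1+x)/2$ and
identifies $x$. By martingale convergence, $E[m\mid o_t]\to m(x)$ almost surely.

Let $NL\to\omega\in(0,\infty)$. Conditional on $x$ and on all outcomes, for each
$w>0$ the probability that $T^\circ>wN$ is
\[
\prod_{t\le wN}\Big(1-\frac LkE[m\mid o_t]\Big)
\to\exp\big(-w\omega m(x)/k\big).
\]
Since $\delta=1-1/N$, bounded convergence gives
$\Lambda^\circ\to kE[\omega m/(k+\omega m)]$. This limit increases to $k$ as
$\omega\to\infty$, so it exceeds $k/4$ for all $\omega$ above some finite
$\bar\omega$.

With concealment, for every $n$,
\[
\Lambda\le C_1/2+\bar\ell\,\big(n+N\Pr(T>n)\big).
\]
The product $\bar\ell N$ stays bounded, and by (a), $\Pr(T>n)\to0$ as
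$n\to\infty$ uniformly in $\kappa$. Hence
$\limsup\Lambda\le\bar C/2<k/4$, which proves (b). \hfill$\square$

\end{document}
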